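\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Imz}{\operatorname{Im}z}
\allowdisplaybreaks

\title{Stein Principle for Distributed Kernel Regression:\\
Adaptation to the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed kernel ridge regression tuned by the Lepskii principle has optimal
learning rates for regularity $1/2\le r\le1$, but only up to an unspecified
constant factor. We show that adaptive distributed learning need not lose any
such factor. We average local estimates on narrow spectral bands and shrink each
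average by a Stein-type rule, for which every agent transmits polylogarithmically
many numbers. The resulting algorithm (Stein-AdaDKR) uses no knowledge of the
regularity, the capacity, the noise level or the input distribution. It attains
the exact asymptotic minimax risk of the pooled sample, including the Pinsker
constant, simultaneously in the $L^2$ norm, the RKHS norm and all norms in
between in which the problem has a positive rate. It does not saturate at $r=1$,
covers $r<1/2$ when $2r+s>1$ for the capacity exponent $s$, admits more agents,
and needs no lower bound on individual local sample sizes.
\end{abstract}

\section{Introduction}

Data held by different institutions often cannot be pooled. Distributed learning
deals with such data silos by letting each agent fit its own sample and then
averaging the predictions. For distributed kernel ridge regression (DKRR)
\cite{ZDW,LGZ} and distributed spectral algorithms \cite{GLZ,MB,LC}, the average
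converges at the same rate as an estimate built from all data, provided that
there are not too many agents. These results require regularization at the level
that suits the pooled sample. That level depends on unknown properties of the
distribution and differs from the one an agent would choose for its own data.

Several data-driven choices have been proposed. Distributed generalized
cross-validation \cite{XSC} evaluates the averaged estimate at the data of all
agents. The scheme of \cite{WLLZ} avoids this by exchanging coefficients in a
public basis, and has optimal rates in the $L^2$ norm. Lin \cite{Lin} combined
this protocol with the Lepskii principle \cite{Lep,BMM}. The main theorem of
\cite{Lin} states that, with $N$ samples in total, regularity $1/2\le r\le1$ and
capacity exponent $s$, the resulting algorithm Lep-AdaDKRR has mean squared errors
at most
\begin{equation}\label{eq:lin}
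 \bar C N^{-\frac{2r}{2r+s}}\ \text{ in }L^2,\qquad
 \bar C N^{-\frac{2r-1}{2r+s}}\ \text{ in the RKHS},\qquad\text{if }\
 \min_j|D_j|\ge\bar C_0N^{\frac1{2r+s}}\log^3N,
\end{equation}
where $D_j$ is the sample of agent $j$. A related rule for random features is
studied in \cite{WCW}. Rate-adaptive distributed estimation in a known basis is
treated in \cite{SvZ,CW,Kal}. Three questions are left open by \eqref{eq:lin}.
First, it does not tell whether distributing the data and tuning adaptively cost
a constant factor. Second, it does not cover $r>1$ or $r<1/2$, and
\cite[Remark 2]{Lin} asks for a selection strategy with optimal rates for
algorithms more general than DKRR. Third, the rule needs bounds on the noise, and
its messages may be longer than the local samples, so one may ask how much of
this information is needed.

Exact minimax constants go back to Pinsker \cite{Pin}. In Gaussian sequence models
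they are attained adaptively by blockwise shrinkage \cite{EP,CT}. For inner
product kernels and uniform inputs on high-dimensional spheres, the constant was
found in \cite{LDZL} with a non-adaptive estimator. These constructions use the
eigenbasis of the problem. In kernel regression the eigenbasis depends on the
unknown input distribution, and each agent sees a different random approximation
of it.

This paper carries blockwise shrinkage over to this situation. There are three
ingredients: smooth spectral windows, which can be averaged across agents without
a common basis; a contrast between half-samples, which measures the noise in each
window; and random sketches, which reveal the norms of the averages at a small
communication cost. We call the algorithm adaptive distributed kernel regression
with Stein principle (Stein-AdaDKR). Under the assumptions of \cite{Lin}, and in a
wider range of $r$ and of the number of agents, we prove \eqref{eq:lin} with
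$\bar C$ replaced asymptotically by the best constant available to any estimator
that sees all data and knows the input distribution. To our knowledge, no such
result was known for adaptive distributed kernel methods.

\section{Adaptive Distributed Kernel Regression with Stein Principle}

We describe in turn the local estimates, the shrinkage principle and the algorithm.

\subsection{Distributed spectral estimates and filter selection}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with
reproducing kernel Hilbert space (RKHS) $(\HK,\|\cdot\|_K)$. Put $K_x=K(x,\cdot)$
and $\kappa^2=\sup_xK(x,x)$. Agent $j\in\{1,\dots,m\}$ holds a nonempty sample
$D_j$. All $N=\sum_j|D_j|\ge16$ observations $(x_i,y_i)$ are drawn independently
from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$
and regression function $f_\rho(x)=E[y|x]$. We write
$\varepsilon_i=y_i-f_\rho(x_i)$ and denote the norm of $L^2_{\rho_X}$ by
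$\|\cdot\|_\rho$. The integral operator $L_Kf=\int f(x)K_x\,d\rho_X$ acts on both
$L^2_{\rho_X}$ and $\HK$. We assume $L_K\ne0$. Its positive eigenvalues are
$\kappa^2\ge\mu_1\ge\mu_2\ge\cdots$, with $L^2_{\rho_X}$-orthonormal
eigenfunctions $\phi_i$.

For a block $B$ of observations, let $\mathbb K_B$ be its kernel matrix, $y_B$ its
output vector, and $L_Bf=|B|^{-1}\sum_{i\in B}f(x_i)K_{x_i}$. For a filter $\psi$
put $\tilde\psi(t)=\psi(t)/t$, extended continuously to $t=0$, and
\begin{equation}\label{eq:local}
 f_B[\psi]=\tilde\psi(L_B)\frac1{|B|}\sum_{i\in B}y_iK_{x_i}
 =\sum_{i\in B}\alpha_iK_{x_i},\qquad
 \alpha=\frac1{|B|}\tilde\psi\Big(\frac{\mathbb K_B}{|B|}\Big)y_B .
\end{equation}
DKRR is the weighted average of the $f_{D_j}[\psi]$ for
$\psi(t)=t/(t+\lambda)$. In the Gaussian sequence model, however, the minimax
linear filters have the form $(1-(\tau/t)^b)_+$ \cite{Pin}, where $b$ depends on
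both the regularity and the error metric. We therefore learn the entire filter
instead of a single parameter.

\subsection{Stein principle on spectral bands}

Define a grid by
\[
 \lambda_0=\frac{4\kappa^2m}{N},\qquad
 \lambda_{k+1}=(1+\delta_k)\lambda_k,\qquad
 \delta_k=\frac1{\log(k+3)},\qquad \eta_k=\frac{\lambda_0}{\lambda_k},
\]
and let $K^*$ be the least $k\ge1$ with $\lambda_k\ge\kappa^2$. We have
$\delta_k<1$, $\delta_k\le\delta_{k-1}\le2\delta_k$ and
$\eta_k\le e^{-k\delta_k/2}$. Hence
\begin{equation}\label{eq:sum}
 \sum_{k\ge1}\delta_k^{-p}\eta_k^{u}\le C(p,u)<\infty\qquad(p,u>0),
\end{equation}
and for $1\le k\le K^*$, with an absolute constant $C$,
\begin{equation}\label{eq:grid}
 \lambda_k\le8\kappa^2,\qquad \frac{\lambda_{k+1}}{\lambda_{k-1}}\le1+5\delta_k,
 \qquad K^*\le C\log N\log\log N,\qquad \delta_k^{-1}\le C\log\log N .
\end{equation}
Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and
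$\chi=\pi/2$ on $[1,\infty)$. Put
$\chi_k(t)=\chi((t-\lambda_k)/(\lambda_{k+1}-\lambda_k))$, and define the windows
$\psi_0=\cos\chi_0$ and $\psi_k=\sin\chi_{k-1}\cos\chi_k$ for $k\ge1$. Then
\begin{equation}\label{eq:partition}
 \sum_{k=0}^{K^*}\psi_k^2=1\ \text{ on }[0,\kappa^2],\qquad
 \operatorname{supp}\psi_k\subset[\lambda_{k-1},\lambda_{k+1}]
 \subset[\lambda_k/2,2\lambda_k]\quad(k\ge1).
\end{equation}

The motivation for the rule below is as follows. If $u=\beta+Z$ is the sum of a
signal and an orthogonal noise, the multiple of $u$ closest to $\beta$ is
$(1-\|Z\|^2/\|u\|^2)u$. On a narrow spectral band the norms we consider are nearly
proportional, so one factor serves all of them. Applying this rule with a small
penalty on slowly varying blocks is the penalized blockwise Stein method of
Cavalier and Tsybakov \cite{CT}. We estimate $\|Z\|$ from the difference of two
half-sample estimates, a device used for inverse problems in \cite{BP}. The noise
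condition is that of \cite{Lin}.

\begin{assumption}\label{as:noise}
There are $M,\gamma>0$ and $0<\sigma\le\gamma$ such that
$\varepsilon=y-f_\rho(x)$ satisfies, for all $x\in\mathcal X$,
\[
 E\big[e^{|\varepsilon|/M}-|\varepsilon|/M-1\,\big|\,x\big]
 \le\frac{\gamma^2}{2M^2},\qquad E[\varepsilon^2|x]\le\sigma^2 .
\]
\end{assumption}

The first inequality implies the second with $\sigma=\gamma$, so the second only
names the variance bound. The noise may be heteroscedastic.

\subsection{Adaptive algorithm with Stein principle}

The agents share $J=\lceil\log^2N\rceil$ independent centered Gaussian processes
$\Xi_1,\dots,\Xi_J$ with covariance $K$, independent of the data. For instance,
$\Xi_l(x)=\sum_i\xi_{l,i}b_i(x)$, with public standard normal variables
$\xi_{l,i}$ and any orthonormal basis $(b_i)$ of $\HK$. This does not involve
$\rho_X$. For $f=\sum_i\alpha_iK_{x_i}$ put $\Xi_l(f)=\sum_i\alpha_i\Xi_l(x_i)$.
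This is linear in $f$, and is centered normal with variance $\|f\|_K^2$.
Stein-AdaDKR has five steps, in which $k$ runs over $1,\dots,K^*$.

\smallskip
$\bullet$ {\it Step 1. Sample sizes and blocks:} The local agents report $|D_j|$
and receive $N$ and $m$. Agent $j$ splits $D_j$, without looking at the data, into
halves of sizes $\lceil|D_j|/2\rceil$ and $\lfloor|D_j|/2\rfloor$. Let
$\mathcal B$ be the set of all nonempty halves. For $B\in\mathcal B$ set
$w_B=|B|/N$ and $\varsigma_B^+=1$. Set $\varsigma_B^-=1$ for first halves and
$\varsigma_B^-=-1$ for second halves. The blocks active on band $k$ are
$\mathcal B_k=\{B\in\mathcal B:|B|\lambda_k\ge\kappa^2\}$.

$\bullet$ {\it Step 2. Local estimates and sketches:} For each of its blocks
$B\in\mathcal B_k$, an agent computes $f_B[\psi_k]$ and $f_B[\psi_k^2]$. It
transmits $\Xi_l(f_B[\psi_k])$ for $l\le J$, together with
\[
 \Gamma_{B,k}=\log\det\Big(I+\frac{\mathbb K_B}{|B|\lambda_k}\Big).
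\]

$\bullet$ {\it Step 3. Global band energies:} Write
\[
 u_k^\pm=\sum_{B\in\mathcal B_k}\varsigma_B^\pm w_Bf_B[\psi_k],\qquad
 g_k=\sum_{B\in\mathcal B_k}w_Bf_B[\psi_k^2],\qquad
 \Gamma_k=\sum_{B\in\mathcal B_k}w_B\Gamma_{B,k}.
\]
By linearity, the messages allow the global agent to compute
\[
 U_k^\pm=\Big(\frac1J\sum_{l=1}^J\Xi_l(u_k^\pm)^2\Big)^{1/2},\qquad
 \mathcal W_k=\Big(\frac{\delta_k^2\Gamma_k+\log^4N}{N\lambda_k}\Big)^{1/2}.
\]

$\bullet$ {\it Step 4. Stein-type shrinkage:} The global agent broadcasts
\begin{equation}\label{eq:rule}
 c_k=\bigg(1-\frac{\big((1+\delta_k)U_k^-+\mathcal W_k\big)^2}{(U_k^+)^2}\bigg)_+,
\end{equation}
with $c_k=0$ if $U_k^+=0$.

$\bullet$ {\it Step 5. Global estimate:} The output is
\begin{equation}\label{eq:output}
 \hat f=\sum_{k=1}^{K^*}c_kg_k .
\end{equation}
At a query point, each agent transmits one number, namely the value of the terms
of \eqref{eq:output} that come from its own blocks.

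\smallskip
The estimate is a weighted average of local spectral estimates, and no data are
held out. One eigendecomposition per block gives all local quantities other than
the values of the $\Xi_l$. Estimating norms by linear sketches is classical
\cite{AMS}, and a first round of short messages is also used for tuning in the
white noise model in \cite{Kal}. Here each agent transmits
$O(JK^*)=O(\log^3N\log\log N)$ real numbers for tuning. We regard real numbers and
the public processes as exact. As in \cite{Lin}, no observation is transmitted,
but no formal privacy guarantee is claimed.

\section{Theoretical Verifications}

We use the standard source and capacity conditions.

\begin{assumption}\label{as:source}
There are $r,R>0$ such that $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$.
\end{assumption}

\begin{assumption}\label{as:capacity}
There are $s\in(0,1]$ and $C_0\ge1$ such that
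$\mathcal N(\lambda):=\Tr[L_K(L_K+\lambda)^{-1}]\le C_0\lambda^{-s}$ for all
$\lambda>0$.
\end{assumption}

Assumption \ref{as:capacity} implies
\begin{equation}\label{eq:count}
 \#\{i:\mu_i\ge t\}\le2\mathcal N(t)\le2C_0t^{-s}.
\end{equation}
Errors are measured in the norms
\[
 \|f\|_{(a)}^2=\sum_i\mu_i^{-2a}\langle f,\phi_i\rangle_\rho^2,\qquad 0\le a\le1/2 .
\]
Almost surely all $K_{x_i}$, and hence $\hat f$, lie in the closed span of the
$\phi_i$ in $\HK$. Thus $a=0$ gives the error in $\|\cdot\|_\rho$, and for
$r\ge1/2$ the choice $a=1/2$ gives the error in $\|\cdot\|_K$. For $a\le r$ write
\[
 b=r-a,\qquad \bar r=\min\{r,1\},\qquad \bar\lambda=N^{-\frac1{2r+s}} .
\]
Our benchmark is Pinsker's bound for the pooled sample,
\begin{equation}\label{eq:pinsker}
 \mathcal R_N=\inf_{\tau>0}\Phi(\tau),\qquad
 \Phi(\tau)=R^2\tau^{2b}+\frac{\sigma^2}{N}\sum_i\mu_i^{-2a}
 \big(1-(\tau/\mu_i)^b\big)_+^2 .
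\end{equation}
By \eqref{eq:count},
\begin{equation}\label{eq:Rupper}
 \mathcal R_N\le\Phi(\bar\lambda)\le(R^2+2C_0\sigma^2)\bar\lambda^{2b},\qquad
 \bar\lambda^{2b}=N^{-\frac{2(r-a)}{2r+s}} .
\end{equation}
The effect of distributing the data is described by
\[
 \mathcal D_{m,N}=\begin{cases}
 (m/N)^{\bar r-a},&r<1\text{ or }a>0,\\
 (m/N)\log^2N,&r\ge1,\ a=0,\end{cases}
 \qquad
 m_N=\begin{cases}
 N^{\frac{2r+s-1}{2r+s}},&r<1,\\
 N^{1-\frac{r-a}{(1-a)(2r+s)}},&r\ge1,\ a>0,\\
 N^{\frac{r+s}{2r+s}}\log^{-2}N,&r\ge1,\ a=0 .\end{cases}
\]
Note that $\mathcal D_{m,N}=(m/m_N)^{\bar r-a}\bar\lambda^b$ in all cases.

From now on, $C$ denotes constants depending only on
$r,s,a,R,C_0,\kappa,M,\gamma$ and the fixed function $\chi$. In asymptotic
statements these parameters and $\sigma$ are fixed and $N\to\infty$. The terms
$o(1)$ are uniform over kernels, distributions and local sample sizes satisfying
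the hypotheses.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:noise}--\ref{as:capacity} hold, let
$0\le a\le\min\{r,1/2\}$, and let $\hat f$ be given by \eqref{eq:output}.

{\rm(i)} For every $m$ and all local sample sizes,
\[
 E\|\hat f-f_\rho\|_{(a)}^2\le C\Big(N^{-\frac{2(r-a)}{2r+s}}+\mathcal D_{m,N}^2\Big).
\]
In particular, the error is $O(N^{-2(r-a)/(2r+s)})$ whenever $m=O(m_N)$.

{\rm(ii)} If $a<r$ and $m=o(m_N)$, then
\[
 E\|\hat f-f_\rho\|_{(a)}^2\le\mathcal R_N+o(1)\,N^{-\frac{2(r-a)}{2r+s}} .
\]
\end{theorem}

The second bound cannot be improved for any kernel and marginal distribution.
Given $K$ and $\rho_X$, let $\mathcal P$ be the set of all $\rho$ with marginal
$\rho_X$ that satisfy Assumptions \ref{as:noise} and \ref{as:source}. Put
\[
 \mathcal M_N=\inf_{\tilde f}\sup_{\rho\in\mathcal P}E\|\tilde f-f_\rho\|_{(a)}^2 .
\]
The infimum runs over all estimators, possibly randomized, that may use the pooled
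sample, $\rho_X$ and all parameters.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:capacity} hold, $0\le a\le1/2$ and $a<r$. Suppose that
centered normal noise of variance $\sigma^2$ satisfies Assumption \ref{as:noise}.
Then
\[
 \mathcal M_N\ge\mathcal R_N-o(1)\,N^{-\frac{2(r-a)}{2r+s}} .
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $K$ and $\rho_X$ as in Theorem \ref{thm:lower}, and let $m=o(m_N)$. If
$\mu_i\ge ci^{-1/s}$ for all $i\ge1$ and some $c>0$, then
\[
 \sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_{(a)}^2=(1+o(1))\,\mathcal M_N .
\]
If $\#\{i:\mu_i\ge t\}\sim c_0t^{-s}$ as $t\to0$ for some $c_0>0$, both sides are
asymptotic to
\begin{equation}\label{eq:constant}
 \frac{2r+s}{2a+s}\,R^2
 \bigg(\frac{c_0\,s\,(r-a)\,\sigma^2}{(r+a+s)(2r+s)R^2N}\bigg)^{\frac{2(r-a)}{2r+s}} .
\end{equation}
\end{corollary}

We compare these results with \cite[Theorem 1]{Lin}. The condition in
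\eqref{eq:lin} forces $m\le N^{(2r+s-1)/(2r+s)}/(\bar C_0\log^3N)$. For
$1/2\le r\le1$ this is $o(m_N)$ for every $a$. So $\hat f$ satisfies both bounds in
\eqref{eq:lin} under the hypotheses made there, and there are four gains.

First, whenever the rate is positive, the constant is the minimax one. The
algorithm does not depend on $a$, so a single estimate achieves this in all the
norms at once, although Pinsker's filter changes with the norm. Second, the range
$1/2\le r\le1$ becomes $2r+s>1$. For every $r>1$, the condition
$m=o(N^{(1+s)/(2r+s)})$ suffices for all $a$. For $r<1/2$, the function $f_\rho$
need not be bounded. Optimal rates outside $[1/2,1]$ were previously obtained with
parameters chosen from $r$ and $s$ \cite{GLZ,MB,LC}. Theorem \ref{thm:upper}
supplies a data-driven method of the kind requested in \cite[Remark 2]{Lin}.
Third, only the number of agents is restricted, and some agents may hold a single
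observation. The factor $\log^3N$ disappears for $r<1$, and is reduced to at most
$\log^2N$ for $r=1$. Fourth, the rule \eqref{eq:rule} does not contain $M$ or
$\gamma$, and its messages have polylogarithmic length. With equal local sizes $n$,
an agent in Lep-AdaDKRR transmits at least of order $n^2/\log^3n$ numbers.

\begin{remark}
Theorem \ref{thm:upper} concerns a new algorithm and says nothing about the
constant of Lep-AdaDKRR itself. Part (ii) is asymptotic, and the $o(1)$ given by
our proof decays only like a negative power of $\log\log(m_N/m)$. We need $s>0$,
as does the capacity assumption of \cite{Lin}, although the theorem there is
printed with $0\le s\le1$.
\end{remark}

\begin{remark}
We do not claim that $m_N$ is the largest possible number of agents. For
$2r+s<1$, part (i) gives only the bound $C(m/N)^{2(r-a)}$. The question in
\cite[Remark 1]{Lin} about small $r$ without restrictions on $s$ is therefore not
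settled here.
\end{remark}

\section{Proofs}

We first compare the averaged local estimates with their population counterparts.
We then show that \eqref{eq:rule} acts like the ideal Stein rule on each band.
Finally we sum over the bands, treating separately those far below $\bar\lambda$.

For a random variable $Y$, put $E_2[Y]=(E|Y|^2)^{1/2}$. A superscript $\diamond$
denotes conditional expectation given all inputs $\mathbf x$. For $f\in\HK$ put
$\|f\|_{[\lambda]}^2=\|f\|_\rho^2+\lambda\|f\|_K^2=\|(L_K+\lambda)^{1/2}f\|_K^2$.
Since $t^{1-2a}\lambda^{2a}\le t+\lambda$,
\begin{equation}\label{eq:interp}
 \|f\|_{(a)}\le\lambda^{-a}\|f\|_{[\lambda]} .
\end{equation}
In Sections \ref{sec:op}--\ref{sec:upper}, Assumptions
\ref{as:noise}--\ref{as:capacity} are in force and $1\le k\le K^*$.

\subsection{Resolvent perturbation and window representation}\label{sec:op}

The first lemma treats ridge regression with a complex parameter, in the
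complexified spaces. It uses a leave-one-out argument. For real parameters such
arguments appear in \cite{SW,MR}.

\begin{lemma}\label{lem:res}
Let $B$ be a block with inputs $x_1,\dots,x_n$. Let $0<\lambda\le8\kappa^2$ and
$\eta:=\kappa^2/(n\lambda)\le1$. Let $z\in\mathbb C$ satisfy $|z|\le3\lambda$ and
$0<|\Imz|\le\lambda$. Put $\Lambda=5\lambda/|\Imz|$, $G=(L_K-z)^{-1}$ and
$G_B=(L_B-z)^{-1}$. For $f\in L^2_{\rho_X}$ define
\[
 f_z=GL_Kf,\qquad f_{B,z}=G_B\frac1n\sum_{i=1}^nf(x_i)K_{x_i},\qquad
 \mathcal A=\|\lambda(L_K+\lambda)^{-1}f\|_\rho .
\]
Then
\begin{align}
 E_2\big[\|f_{B,z}-f_z\|_{[\lambda]}\big]&\le C\Lambda^4\eta^{1/2}\mathcal A,
 \label{eq:res1}\\
 \|Ef_{B,z}-f_z\|_{[\lambda]}&\le C\Lambda^4\eta\,\mathcal A,\label{eq:res2}\\
 E_2\big[\|(G_B-G)K_{x_1}\|_{[\lambda]}\big]
 &\le C\Lambda^4\sqrt{\eta\,\mathcal N(\lambda)} .\label{eq:res3}
\end{align}
\end{lemma}

\begin{proof}
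For $t\ge0$ we have
\begin{equation}\label{eq:Lambda}
 t+\lambda\le|t-z|+4\lambda\le\Lambda|t-z| .
\end{equation}
So the residual $\check f=f-f_z=-zGf$ satisfies
$\|\check f\|_\rho\le3\Lambda\mathcal A$. From $zf_z=-L_K\check f$ we get
\[
 f_{B,z}-f_z=G_B\xi,\qquad
 \xi=\frac1n\sum_{i=1}^n\check f(x_i)K_{x_i}-L_K\check f,\qquad
 E\|\xi\|_K^2\le\frac{\kappa^2}{n}\|\check f\|_\rho^2 .
\]
By \eqref{eq:Lambda}, $\|(L_B+\lambda)^{1/2}G_B\|\le\Lambda\lambda^{-1/2}$.
Exchangeability of the inputs then gives
\begin{equation}\label{eq:insample}
 E\big[|(f_{B,z}-f_z)(x_1)|^2+\lambda\|f_{B,z}-f_z\|_K^2\big]
 =E\|(L_B+\lambda)^{1/2}G_B\xi\|_K^2\le\Lambda^2\eta\|\check f\|_\rho^2 .
\end{equation}
In particular $q=(f-f_{B,z})(x_1)$ satisfies $E_2[q]\le2\Lambda\|\check f\|_\rho$.

Define $G'$ and $f'$ like $G_B$ and $f_{B,z}$, omitting the terms with $i=1$ but
keeping the factor $1/n$. They are independent of $x_1$. Subtracting the defining
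equations gives $\Delta:=f_{B,z}-f'=n^{-1}q\,G'K_{x_1}$. As
$\|G'\|\le\Lambda/\lambda$ and $\kappa^2+\lambda\le9\kappa^2$,
\begin{equation}\label{eq:stable}
 \big(\|\Delta\|_\infty^2+\lambda\|\Delta\|_K^2\big)^{1/2}
 \le3\kappa\|\Delta\|_K\le3\Lambda\eta|q| .
\end{equation}
By independence, $E\|f'-f_z\|_\rho^2=E|(f'-f_z)(x_1)|^2$. Thus
\eqref{eq:insample} and \eqref{eq:stable} yield
\begin{equation}\label{eq:loo}
 E_2\big[\|f'-f_z\|_{[\lambda]}\big]
 \le(\Lambda\eta^{1/2}+6\Lambda^2\eta)\|\check f\|_\rho
 \le7\Lambda^2\eta^{1/2}\|\check f\|_\rho .
\end{equation}
A second use of \eqref{eq:stable} proves \eqref{eq:res1}.

Next, $-zf_{B,z}=n^{-1}\sum_i(f-f_{B,z})(x_i)K_{x_i}$ and
$q=(f-f')(x_1)-\Delta(x_1)$. Taking expectations,
\[
 -zEf_{B,z}=E[qK_{x_1}]=L_K(f-Ef_{B,z}+E\Delta)-E[\Delta(x_1)K_{x_1}] .
\]
Hence $Ef_{B,z}-f_z=GL_Kv$, where $v(x)=(E\Delta)(x)-E[\Delta(x_1)|x_1=x]$. By
\eqref{eq:Lambda},
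\[
 \|GL_Kv\|_{[\lambda]}^2
 =\sum_i\frac{\mu_i(\mu_i+\lambda)}{|\mu_i-z|^2}|\langle v,\phi_i\rangle_\rho|^2
 \le\Lambda^2\|v\|_\rho^2 .
\]
Also $\|v\|_\rho\le2E_2[\|\Delta\|_\infty]\le12\Lambda^2\eta\|\check f\|_\rho$.
This proves \eqref{eq:res2}.

Finally, for a fixed $f\in\HK$ we have $f'-f_z=z(G'-G)f$. So \eqref{eq:loo} reads
\[
 E_2\big[\|(G'-G)f\|_{[\lambda]}\big]\le7\Lambda^2\eta^{1/2}\|Gf\|_\rho .
\]
Apply this conditionally on $x_1$ with $f=K_{x_1}$. Since
$E\|GK_{x_1}\|_{[\lambda]}^2=\sum_i\mu_i(\mu_i+\lambda)|\mu_i-z|^{-2}
\le\Lambda^2\mathcal N(\lambda)$, we obtain
\[
 E_2\big[\|(G'-G)K_{x_1}\|_{[\lambda]}\big]\le7\Lambda^3\sqrt{\eta\mathcal N(\lambda)},
 \qquad
 E_2\big[\|G'K_{x_1}\|_{[\lambda]}\big]\le8\Lambda^3\sqrt{\mathcal N(\lambda)} .
\]
The resolvent identity gives
$(G_B-G')K_{x_1}=-n^{-1}(G_BK_{x_1})(x_1)\,G'K_{x_1}$, and the scalar factor has
modulus at most $\Lambda\eta$. This proves \eqref{eq:res3}.
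\end{proof}

Analytic filters were reduced to resolvents by contour integration in \cite{LGSL}.
Our windows have compact support, so we use the Helffer--Sj\"ostrand construction
\cite[Section 2.2]{Dav} instead.

\begin{lemma}\label{lem:hs}
For $\psi\in\{\psi_k,\psi_k^2\}$ there is a complex measure $\nu$ on
$\{z:|z|\le3\lambda_k,\ 0<|\Imz|\le\lambda_k\}$ such that
\[
 \tilde\psi(t)=\int\frac{d\nu(z)}{t-z}\quad(t\ge0),\qquad
 \int\Big(\frac{\lambda_k}{|\Imz|}\Big)^4d|\nu|(z)\le C\delta_k^{-3}.
\]
\end{lemma}

\begin{proof}
Let $l=\delta_k\lambda_k$. The function $\tilde\psi$ is supported in an interval
of length at most $3l$ inside $[\lambda_k/2,2\lambda_k]$, and
$|\tilde\psi^{(j)}|\le C\lambda_k^{-1}l^{-j}$ for $j\le5$. Fix a smooth $\varrho$
supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Set
\[
 \Psi(x+\mathrm iy)=\varrho(y/l)\sum_{j=0}^4\tilde\psi^{(j)}(x)
 \frac{(\mathrm iy)^j}{j!} .
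\]
Under $\bar\partial=\frac12(\partial_x+\mathrm i\partial_y)$ the sum telescopes,
and $\varrho'(y/l)$ vanishes unless $l/2\le|y|\le l$. Hence
$|\bar\partial\Psi|\le C\lambda_k^{-1}l^{-5}|y|^4$. The support of $\Psi$ has area
at most $6l^2$. By the Cauchy--Pompeiu formula, the measure
$d\nu=\pi^{-1}\bar\partial\Psi\,dx\,dy$ represents $\tilde\psi$. The integral in
the statement is at most $C\lambda_k^3l^{-3}$.
\end{proof}

We can now compare the averages with population quantities. Put
\[
 \mathcal E_k=\delta_k^{-3}\lambda_k^{\bar r}\big(\eta_k+(N\lambda_k)^{-1/2}\big).
\]

\begin{proposition}\label{prop:compare}
Let $\psi\in\{\psi_k,\psi_k^2\}$, and let $\varsigma_B\in\{-1,1\}$ be fixed signs.
Define
\[
 F=\sum_{B\in\mathcal B_k}\varsigma_Bw_Bf_B[\psi],\qquad
 \bar\varsigma=\sum_{B\in\mathcal B}\varsigma_Bw_B,\qquad
 \zeta=\frac1N\sum_{B\in\mathcal B}\varsigma_B\sum_{i\in B}\varepsilon_iK_{x_i}.
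\]
Then
\begin{align}
 E_2\big[\|F^\diamond-\bar\varsigma\,\psi(L_K)f_\rho\|_{[\lambda_k]}\big]
 &\le C\mathcal E_k,\label{eq:cmp1}\\
 E_2\big[\|F-F^\diamond-\tilde\psi(L_K)\zeta\|_{[\lambda_k]}\big]
 &\le C\delta_k^{-3}\sqrt{\eta_k\,\mathcal N(\lambda_k)/N}.\label{eq:cmp2}
\end{align}
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_k$ and $\eta_B=\kappa^2/(|B|\lambda)$. Let $\iota_B$ be the
indicator of $B\in\mathcal B_k$. For $f=f_\rho$, Assumption \ref{as:source} gives
$\mathcal A\le C\lambda^{\bar r}$. Put
\[
 V_B=\iota_Bf_B[\psi]^\diamond-\psi(L_K)f_\rho,\qquad
 T_i=\big(\iota_B\tilde\psi(L_B)-\tilde\psi(L_K)\big)K_{x_i}\quad(i\in B).
\]
We claim that, for all $B\in\mathcal B$ and $i\in B$,
\[
 \|EV_B\|_{[\lambda]}\le C\delta_k^{-3}\eta_B\lambda^{\bar r},\qquad
 E\|V_B\|_{[\lambda]}^2\le C\delta_k^{-6}\eta_B\lambda^{2\bar r},\qquad
 E\|T_i\|_{[\lambda]}^2\le C\delta_k^{-6}\eta_B\mathcal N(\lambda).
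\]
For active blocks, integrate the bounds of Lemma \ref{lem:res} against $|\nu|$
from Lemma \ref{lem:hs}, using Minkowski's inequality. For inactive blocks we have
$\eta_B>1$, and \eqref{eq:partition} gives
$\|\psi(L_K)f_\rho\|_{[\lambda]}\le C\lambda^r\le C\lambda^{\bar r}$ and
$E\|\tilde\psi(L_K)K_{x_i}\|_{[\lambda]}^2\le9\mathcal N(\lambda)$. This proves
the claim.

There are at most $2m$ blocks, so
\begin{equation}\label{eq:weights}
 \sum_{B\in\mathcal B}w_B\eta_B\le\frac{2m\kappa^2}{N\lambda}=\frac{\eta_k}2,\qquad
 \sum_{B\in\mathcal B}w_B^2\eta_B=\frac{\kappa^2}{N\lambda}.
\end{equation}
The $V_B$ are independent. Hence the square of the left side of \eqref{eq:cmp1} is
at most
$(\sum_Bw_B\|EV_B\|_{[\lambda]})^2+\sum_Bw_B^2E\|V_B\|_{[\lambda]}^2
\le C\mathcal E_k^2$. The function in \eqref{eq:cmp2} equals
$N^{-1}\sum_B\varsigma_B\sum_{i\in B}\varepsilon_iT_i$. Given $\mathbf x$, its
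terms are independent and centered. Its mean squared norm is therefore at most
$\sigma^2N^{-2}\sum_iE\|T_i\|_{[\lambda]}^2$, and \eqref{eq:cmp2} follows from
\eqref{eq:weights}.
\end{proof}

Define the signal, noise, design error and ideal variance on band $k$ by
\begin{gather*}
 \beta_k=\psi_k(L_K)f_\rho,\qquad Z_k^\pm=u_k^\pm-(u_k^\pm)^\diamond,\\
 d_k=\|(u_k^+)^\diamond-\beta_k\|_K+\|(u_k^-)^\diamond\|_K,\qquad
 v_k=\frac{\sigma^2}N\sum_i\frac{\psi_k^2(\mu_i)}{\mu_i}.
\end{gather*}
By \eqref{eq:partition} and \eqref{eq:count},
\begin{equation}\label{eq:beta}
 \|\beta_k\|_K\le C\lambda_k^{r-1/2},\qquad v_k\le C\lambda_k^{-1-s}/N .
\end{equation}
We have $\sum_B\varsigma_B^+w_B=1$ and
$|\sum_B\varsigma_B^-w_B|\le m/N\le2\eta_k$. Moreover
$E\|\tilde\psi_k(L_K)\zeta\|_K^2\le v_k$ for any signs, and
$\delta_k^{-3}\eta_k^{1/2}\le C\delta_k$ by \eqref{eq:sum}. Proposition
\ref{prop:compare} thus gives
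\begin{equation}\label{eq:dZ}
 E_2[d_k]\le C\lambda_k^{-1/2}\mathcal E_k,\qquad
 E_2\big[\|Z_k^\pm\|_K\big]\le\sqrt{v_k}+C\delta_k\sqrt{\lambda_k^{-1-s}/N}.
\end{equation}

\subsection{Analysis of the empirical thresholds}

Given $\mathbf x$, we can write $Z_k^\pm=A_k^\pm\boldsymbol\varepsilon$, where
$\boldsymbol\varepsilon=(\varepsilon_i)_{i\le N}$ and
$A_k^\pm:\mathbb R^N\to\HK$ are linear maps whose columns agree up to sign. Since
$A_k^\pm(A_k^\pm)^*=N^{-1}\sum_{B\in\mathcal B_k}w_B\tilde\psi_k(L_B)^2L_B$, we have
\begin{equation}\label{eq:A}
 \|A_k^\pm\|^2\le\frac2{N\lambda_k},\qquad
 E\big[\|Z_k^+\|_K^2\,\big|\,\mathbf x\big]=E\big[\|Z_k^-\|_K^2\,\big|\,\mathbf x\big].
\end{equation}
Let $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$, where each event requires its
inequalities for all $k\le K^*$:
\begin{align*}
 \Omega_1:&\quad\Tr[L_K(L_B+\lambda_k)^{-1}]\le4\Gamma_{B,k}+2\log^2N
 \quad\text{for all }B\in\mathcal B_k;\\
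 \Omega_2:&\quad\big|\|Z_k^+\|_K-\|Z_k^-\|_K\big|\le\mathcal W_k/2;\\
 \Omega_3:&\quad(1+\delta_k)^{-1}\|u_k^\pm\|_K^2\le(U_k^\pm)^2
 \le(1+\delta_k)\|u_k^\pm\|_K^2 .
\end{align*}
We shall use Talagrand's inequality \cite[Theorem 6.6]{Tal}. It states that if $F$
is a convex function of independent variables with values in $[-L,L]$, with
Euclidean Lipschitz constant $L'$, then
$P(|F-\operatorname{med}F|\ge t)\le4\exp(-t^2/(4LL')^2)$.

\begin{lemma}\label{lem:event}
For every $p>0$ we have $P(\Omega^c)\le C_pN^{-p}$, with $C_p$ depending only on
$p,M,\gamma$. Moreover,
\begin{equation}\label{eq:EW}
 E_2[\mathcal W_k]\le C(N\lambda_k)^{-1/2}\big(\delta_k\lambda_k^{-s/2}+\log^2N\big).
\end{equation}
\end{lemma}

\begin{proof}
There are at most $N$ blocks and $C\log^2N$ bands. So it suffices to show that
each inequality fails with a probability that decays faster than every power of
$N$. Write $\lambda=\lambda_k$.

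For $\Omega_1$, let $B\in\mathcal B_k$ have inputs $x_1,\dots,x_n$. Put
$Q_i=n\lambda I+\sum_{l\le i}K_{x_l}\otimes K_{x_l}$ and
$p_i=\langle K_{x_i},Q_{i-1}^{-1}K_{x_i}\rangle_K\in[0,1]$. The determinant formula
for rank-one updates, familiar from the analysis of information gain \cite{SKKS},
gives $\Gamma_{B,k}=\sum_i\log(1+p_i)\ge\frac12\sum_ip_i$. Also
\[
 \bar p_i:=E[p_i|x_1,\dots,x_{i-1}]=\Tr[L_KQ_{i-1}^{-1}]
 \ge n^{-1}\Tr[L_K(L_B+\lambda)^{-1}] .
\]
Since $e^{-t}\le1-t/2$ on $[0,1]$, successive conditioning yields
$E\exp(\sum_i(\bar p_i/2-p_i))\le1$. Hence
$\sum_i\bar p_i\le2\sum_ip_i+2\log^2N$ with probability at least
$1-e^{-\log^2N}$, which gives the required inequality.

For $\Omega_2$, condition on $\mathbf x$. Let $L=\log^{5/4}N$ and
$\varepsilon_i'=\varepsilon_i1_{\{|\varepsilon_i|\le L\}}$. Assumption
\ref{as:noise} bounds $Ee^{|\varepsilon_i|/M}$. Hence
$P(\boldsymbol\varepsilon'\ne\boldsymbol\varepsilon)\le CNe^{-L/M}$ and
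$E|\boldsymbol\varepsilon'-\boldsymbol\varepsilon|^2\le C$. Apply Talagrand's
inequality to $F^\pm=\|A_k^\pm\boldsymbol\varepsilon'\|_K$. Integrating the tail
gives $|\operatorname{med}F^\pm-E_2[F^\pm]|\le8L\|A_k^\pm\|$. Also
$|E_2[F^\pm]-E_2[\|Z_k^\pm\|_K]|\le C\|A_k^\pm\|$. By \eqref{eq:A}, the two medians
differ by at most $CL(N\lambda)^{-1/2}$. As
$\mathcal W_k\ge(N\lambda)^{-1/2}\log^2N$, this is at most $\mathcal W_k/4$ for
large $N$. Each $F^\pm$ is within $\mathcal W_k/8$ of its median except with
probability $4\exp(-c\log^{3/2}N)$, where $c>0$ is absolute. Small $N$ are
absorbed in $C_p$.

For $\Omega_3$, condition on the data. Then $J(U_k^\pm)^2$ is $\|u_k^\pm\|_K^2$
times a chi-square variable with $J$ degrees of freedom. Such a variable deviates
from $J$ by more than $J\delta_k/2$ with probability at most
$2\exp(-J\delta_k^2/32)$. This is small enough by \eqref{eq:grid}.

Finally, $\Gamma_{B,k}=\Tr\log(I+L_B/\lambda)$. Compute the trace in an eigenbasis
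of $L_K$. Apply Jensen's inequality first to the spectral measures of $L_B$ and
then to the expectation. This gives
\[
 E\Gamma_{B,k}\le\sum_i\log(1+\mu_i/\lambda)
 =\int_\lambda^\infty\mathcal N(t)\frac{dt}t\le\frac{C_0}s\lambda^{-s},
\]
and \eqref{eq:EW} follows.
\end{proof}

\subsection{Generalization error analysis on a single band}

We begin with a deterministic property of the Stein map
$S_\vartheta(u)=(1-\vartheta^2/\|u\|^2)_+u$, where $S_\vartheta(0)=0$.

\begin{lemma}\label{lem:stein}
Let $u,\beta,Z$ belong to a real Hilbert space, and let $\Pi$ be the orthogonal
projection onto the span of $\beta$. For $\vartheta\ge0$ and $\ell\in[0,1]$ we have
$\|S_\vartheta(u)\|\le2(\|u\|-\vartheta)_+$ and
\[
 \|S_\vartheta(u)-\beta\|\le\sqrt{(1-\ell)^2\|\beta\|^2+\ell^2\|Z\|^2}
 +2\|u-\beta-Z\|+2\big|\vartheta-\|Z\|\big|+4\|\Pi Z\| .
\]
\end{lemma}

\begin{proof}
The map $S_\vartheta$ is radial, with profile $t\mapsto(t-\vartheta^2/t)_+$. The
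profile vanishes for $t\le\vartheta$ and is $2$-Lipschitz in each of $t$ and
$\vartheta$. This gives the first claim. In tangential directions the derivative
of $S_\vartheta$ is at most $1$, so $S_\vartheta(u)$ is $2$-Lipschitz in each of
$u$ and $\vartheta$. Let $Z'=Z-\Pi Z$. Since $Z'\perp\beta$, the vector
$S_{\|Z'\|}(\beta+Z')$ is the multiple of $\beta+Z'$ closest to $\beta$. Its
squared distance from $\beta$ is therefore at most
$(1-\ell)^2\|\beta\|^2+\ell^2\|Z'\|^2$. The Lipschitz bounds now give the second
claim.
\end{proof}

Write $E_2^\Omega[Y]=E_2[Y1_\Omega]$ and $X_k=\|c_ku_k^+-\beta_k\|_K$.

\begin{proposition}\label{prop:band}
On $\Omega$ we have
\begin{equation}\label{eq:ck}
 c_k\le4(\|\beta_k\|_K+d_k)/\mathcal W_k .
\end{equation}
Moreover, for every fixed $\ell\in[0,1]$,
\begin{align}
 E_2^\Omega[X_k]&\le3\|\beta_k\|_K+C\lambda_k^{-1/2}\mathcal E_k,\label{eq:band1}\\
 E_2^\Omega[X_k]&\le\sqrt{(1-\ell)^2\|\beta_k\|_K^2+\ell^2v_k}
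 +C\lambda_k^{-1/2}\Big(\frac{\delta_k\lambda_k^{-s/2}+\log^2N}{\sqrt N}
 +\mathcal E_k\Big).\label{eq:band2}
\end{align}
\end{proposition}

\begin{proof}
On $\Omega$ we have $c_ku_k^+=S_\vartheta(u_k^+)$ with
$\vartheta=((1+\delta_k)U_k^-+\mathcal W_k)\|u_k^+\|_K/U_k^+$. If $u_k^+=0$, then
$c_k=0$ and we read the last ratio as $1$. By the definition of $\Omega_3$,
\begin{equation}\label{eq:theta}
 \|u_k^-\|_K+\mathcal W_k/2\le\vartheta\le(1+3\delta_k)\|u_k^-\|_K+2\mathcal W_k .
\end{equation}
Together with $\Omega_2$, the left inequality gives
\[
 \|u_k^+\|_K-\vartheta\le\|\beta_k\|_K+d_k+\|Z_k^+\|_K-\|Z_k^-\|_K-\mathcal W_k/2
 \le\|\beta_k\|_K+d_k .
\]
By Lemma \ref{lem:stein}, $c_k\|u_k^+\|_K\le2(\|\beta_k\|_K+d_k)$. With
\eqref{eq:dZ} this proves \eqref{eq:band1}. It also proves \eqref{eq:ck}, since
$c_k>0$ implies $\|u_k^+\|_K>\vartheta\ge\mathcal W_k/2$.

For \eqref{eq:band2}, apply Lemma \ref{lem:stein} with $u=u_k^+$, $\beta=\beta_k$
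and $Z=Z_k^+$. We have $\|u-\beta-Z\|_K\le d_k$. By \eqref{eq:theta} and
$\Omega_2$,
\[
 \big|\vartheta-\|Z_k^+\|_K\big|\le3\delta_k\|Z_k^-\|_K+4d_k+3\mathcal W_k .
\]
The projection $\Pi$ is nonrandom and has rank at most one, so \eqref{eq:A} gives
$E\|\Pi Z_k^+\|_K^2\le2\sigma^2/(N\lambda_k)$. Now apply $E_2^\Omega$ and insert
\eqref{eq:beta}, \eqref{eq:dZ} and \eqref{eq:EW}.
\end{proof}

The output uses $g_k$ in place of $\psi_k(L_K)u_k^+$, which the agents cannot
compute. The next proposition controls the difference
$H_k=g_k-\psi_k(L_K)u_k^+$. This is where the term $\Gamma_k$ in the threshold is
needed.

\begin{proposition}\label{prop:leak}
We have
\[
 E_2^\Omega\big[c_k\|H_k\|_{[\lambda_k]}\big]\le C\delta_k^{-1}\mathcal E_k
 +C\delta_k^{-4}\eta_k^{1/2}\min\big\{\lambda_k^r,\ \lambda_k^{-s/2}N^{-1/2}\big\}.
\]
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_k$ and $Y=\|H_k-H_k^\diamond\|_{[\lambda]}$. Apply
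Proposition \ref{prop:compare} to $g_k$ and to $u_k^+$. The population terms
cancel in $H_k$, and $\psi_k(L_K)$ is a contraction for $\|\cdot\|_{[\lambda]}$.
Therefore
\begin{equation}\label{eq:H}
 E_2\big[\|H_k^\diamond\|_{[\lambda]}\big]\le C\mathcal E_k,\qquad
 E_2[Y]\le C\delta_k^{-3}\sqrt{\eta_k\mathcal N(\lambda)/N}.
\end{equation}
As $c_k\le1$, this proves the claim with the second entry of the minimum.

For the first entry, we show that on $\Omega_1$
\begin{equation}\label{eq:dominate}
 \mathcal N(\lambda)/N\le C\delta_k^{-2}\lambda\mathcal W_k^2,\qquad
 E[Y^2|\mathbf x]\le C\delta_k^{-2}\lambda\mathcal W_k^2 .
\end{equation}
For $B\in\mathcal B_k$, monotonicity of eigenvalues and $t/(1+t)\le\log(1+t)$ give
\[
 \mathcal N(\lambda)\le\Tr[(L_K+L_B)(L_K+L_B+\lambda)^{-1}]
 \le\Tr[(L_K+L_B)(L_B+\lambda)^{-1}]\le5\Gamma_{B,k}+2\log^2N .
\]
By \eqref{eq:weights}, the inactive blocks have total weight at most $1/2$.
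Averaging over the active blocks gives
$\mathcal N(\lambda)\le10\Gamma_k+4\log^2N$, which proves the first bound in
\eqref{eq:dominate}. On the support of $\psi_k$ we have $1/t\le3/(t+\lambda)$ and
$\lambda/t\le5\log(1+t/\lambda)$. Since $\psi_k^4\le\psi_k^2$, both $F=g_k$ and
$F=u_k^+$ satisfy
\begin{align*}
 E\big[\|F-F^\diamond\|_{[\lambda]}^2\,\big|\,\mathbf x\big]
 &\le\frac{\sigma^2}N\sum_{B\in\mathcal B_k}w_B
 \Tr\big[(L_K+\lambda)\tilde\psi_k(L_B)^2L_B\big]\\
 &\le\frac{\sigma^2}N\sum_{B\in\mathcal B_k}w_B
 \big(3\Tr[L_K(L_B+\lambda)^{-1}]+5\Gamma_{B,k}\big)
 \le C\,\frac{\Gamma_k+\log^2N}N .
\end{align*}
This proves the second bound.

By \eqref{eq:ck}, on $\Omega$ we have
$c_kY\le4\|\beta_k\|_KY/\mathcal W_k+4d_kY/\mathcal W_k$. The first bound in
\eqref{eq:dominate}, with \eqref{eq:H} and \eqref{eq:beta}, gives
\[
 \|\beta_k\|_KE_2^\Omega[Y/\mathcal W_k]\le C\delta_k^{-4}\eta_k^{1/2}\lambda^r .
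\]
The event $\Omega_1$ and the variables $d_k$ and $\mathcal W_k$ depend only on
$\mathbf x$. So the second bound in \eqref{eq:dominate} and \eqref{eq:dZ} give
\[
 E\big[d_k^2Y^2\mathcal W_k^{-2}1_{\Omega_1}\big]
 \le C\delta_k^{-2}\lambda\,Ed_k^2\le C\delta_k^{-2}\mathcal E_k^2 .
\]
Adding the bound for $H_k^\diamond$ in \eqref{eq:H} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Fix $\omega\in(0,1]$ and put $\lambda_*=\omega\bar\lambda$. Split
$\{1,\dots,K^*\}$ into $I_1=\{k:\lambda_k\le\lambda_*\}$ and
$I_2=\{k:\lambda_k>\lambda_*\}$. Let $\delta_*=\max_{k\in I_2}\delta_k$, with
$\delta_*=0$ if $I_2$ is empty. We shall prove that, with $C$ independent of
$\omega$,
\begin{equation}\label{eq:master}
 E_2\big[\|\hat f-f_\rho\|_{(a)}\big]\le\sqrt{\mathcal R_N}+C\mathcal D_{m,N}
 +C\bar\lambda^b\Big(\omega^b+\frac{\delta_*^{1/2}+\bar\lambda^{s/2}\log^3N}{\omega}\Big).
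\end{equation}
We use repeatedly that $N^{-1/2}=\bar\lambda^{r+s/2}$ and
$\lambda_*^{-2a-s}/N\le\omega^{-2}\bar\lambda^{2b}$. By \eqref{eq:partition},
\begin{equation}\label{eq:decomp}
 \hat f-f_\rho=\sum_{k=1}^{K^*}\psi_k(L_K)(c_ku_k^+-\beta_k)
 +\sum_{k=1}^{K^*}c_kH_k-\psi_0^2(L_K)f_\rho .
\end{equation}
The last term has norm at most $R\lambda_1^b\le C\mathcal D_{m,N}$.

\smallskip\noindent{\it The design errors.} We claim that
\begin{equation}\label{eq:Esum}
 \mathcal E:=\sum_{k=1}^{K^*}\delta_k^{-1}\lambda_k^{-a}\mathcal E_k
 \le C\mathcal D_{m,N}+CN^{-1/2}\log^2N .
\end{equation}
Put $u=\bar r-a\in[0,1]$. The $k$-th summand equals
$\delta_k^{-4}(\lambda_0^u\eta_k^{1-u}+\lambda_k^{u-1/2}N^{-1/2})$. By
\eqref{eq:grid}, $\sum_{k\le K^*}\delta_k^{-4}\le C\log^2N$. The first parts
therefore sum to at most $C\lambda_0\log^2N$ if $u=1$, and to at most
$C\lambda_0^u$ if $u<1$, by \eqref{eq:sum}. If $u\ge1/2$, the second parts sum to
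at most $CN^{-1/2}\log^2N$. If $u<1/2$, they sum to at most
$C\lambda_0^u(N\lambda_0)^{-1/2}\le C\lambda_0^u$, again by \eqref{eq:sum}. This
proves \eqref{eq:Esum}.

\smallskip\noindent{\it The first sum in \eqref{eq:decomp}.} Let
$F_k\in\HK$ have coordinates $F_{k,i}$ in the orthonormal system
$(\sqrt{\mu_i}\phi_i)$ of $\HK$. The Cauchy--Schwarz inequality and
\eqref{eq:partition} give
\[
 \Big\|\sum_{k=1}^{K^*}\psi_k(L_K)F_k\Big\|_{(a)}^2
 =\sum_i\mu_i^{1-2a}\Big(\sum_k\psi_k(\mu_i)F_{k,i}\Big)^2
 \le\sum_i\sum_{k:\psi_k(\mu_i)\ne0}\mu_i^{1-2a}F_{k,i}^2
 \le\sum_k\lambda_{k+1}^{1-2a}\|F_k\|_K^2 .
\]
Thus the overlap of the windows costs no constant factor, and it suffices to bound
\[
 \Sigma=\Big(\sum_{k=1}^{K^*}\lambda_{k+1}^{1-2a}E_2^\Omega[X_k]^2\Big)^{1/2}.
\]
Fix $\tau>0$, and put $\ell(t)=(1-(\tau/t)^b)_+$ and $\ell_k=\ell(\lambda_{k+1})$.
Use \eqref{eq:band1} on $I_1$, and \eqref{eq:band2} with $\ell=\ell_k$ on $I_2$.
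By Minkowski's inequality,
\begin{equation}\label{eq:Sigma}
 \Sigma\le\sqrt Q+3\sqrt{Q_1}+C\sqrt{Q_2}+C\lambda_*^{-a}N^{-1/2}\log^3N+C\mathcal E,
\end{equation}
where
\begin{gather*}
 Q=\sum_{k\in I_2}\lambda_{k+1}^{1-2a}\big((1-\ell_k)^2\|\beta_k\|_K^2+\ell_k^2v_k\big),\\
 Q_1=\sum_{k\in I_1}\lambda_{k+1}^{1-2a}\|\beta_k\|_K^2,\qquad
 Q_2=\frac1N\sum_{k\in I_2}\delta_k^2\lambda_k^{-2a-s}.
\end{gather*}
With $h_i=\langle h_\rho,\phi_i\rangle_\rho$ we have
$\|\beta_k\|_K^2=\sum_i\psi_k^2(\mu_i)\mu_i^{2r-1}h_i^2$. Hence
$Q_1\le4R^2(2\lambda_*)^{2b}$. Since
$\delta_k\lambda_k^{-2a-s}\le C\int_{\lambda_k}^{\lambda_{k+1}}t^{-2a-s-1}dt$, we
also have $Q_2\le C\delta_*\lambda_*^{-2a-s}/N$.

To bound $Q$, let $k\in I_2$ and $\psi_k(\mu_i)\ne0$. Then $\mu_i\ge\lambda_*/2$
and $\mu_i\le\lambda_{k+1}\le(1+5\delta_*)\mu_i$. The function $\ell$ is
nondecreasing and $t\ell'(t)\le b$. So $1-\ell_k\le1-\ell(\mu_i)$ and
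$\ell_k^2\le\ell(\mu_i)^2+10b\delta_*$. Summing over $k$ with
\eqref{eq:partition}, we get
\begin{align*}
 Q&\le(1+5\delta_*)\sum_{i:\,\mu_i\ge\lambda_*/2}
 \Big[(1-\ell(\mu_i))^2\mu_i^{2b}h_i^2
 +\frac{\sigma^2}N\mu_i^{-2a}\big(\ell(\mu_i)^2+10b\delta_*\big)\Big]\\
 &\le(1+5\delta_*)\Phi(\tau)+C\delta_*\lambda_*^{-2a-s}/N .
\end{align*}
The last step uses $(1-\ell(t))t^b\le\tau^b$ and \eqref{eq:count}. Take the
infimum over $\tau$ in \eqref{eq:Sigma} and use \eqref{eq:Rupper} and
\eqref{eq:Esum}. This bounds $\Sigma$ by the right side of \eqref{eq:master}.

\smallskip\noindent{\it The second sum in \eqref{eq:decomp}.} By
\eqref{eq:interp} and Proposition \ref{prop:leak},
\[
 E_2^\Omega\Big[\Big\|\sum_kc_kH_k\Big\|_{(a)}\Big]
 \le C\mathcal E+C\lambda_*^b\sum_{k\in I_1}\delta_k^{-4}\eta_k^{1/2}
 +C\delta_*\frac{\lambda_*^{-a-s/2}}{\sqrt N}\sum_{k\in I_2}\delta_k^{-5}\eta_k^{1/2}.
\]
By \eqref{eq:sum}, this is at most
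$C\mathcal E+C\bar\lambda^b(\omega^b+\delta_*/\omega)$.

\smallskip\noindent{\it The complement of $\Omega$.} Let $p=P(\Omega^c)$, which we
may assume positive. From \eqref{eq:local} and $\lambda_0\ge4\kappa^2/N$ we get
$\|\hat f-f_\rho\|_{(a)}\le C+CK^*\sum_i|y_i|$. The Cauchy--Schwarz inequality
gives $E[\varepsilon_i^21_{\Omega^c}]\le Cp^{1/2}$. The function
$f_\lambda=(L_K+\lambda)^{-1}L_Kf_\rho$ satisfies
$\|f_\lambda\|_\infty\le C\lambda^{-1/2}$ and
$\|f_\rho-f_\lambda\|_\rho\le C\lambda^{\bar r}$. Taking $\lambda=p^{1/2}$, we
obtain
\[
 E[f_\rho(x_i)^21_{\Omega^c}]\le2p\|f_\lambda\|_\infty^2+2\|f_\rho-f_\lambda\|_\rho^2
 \le C(p^{1/2}+p^{\bar r}).
\]
By Lemma \ref{lem:event}, $p$ decays faster than every power of $N$. Hence
$E[\|\hat f-f_\rho\|_{(a)}^21_{\Omega^c}]\le C/N$, and \eqref{eq:master} is proved.

\smallskip
Part (i) follows from \eqref{eq:master} with $\omega=1$ and \eqref{eq:Rupper}. For
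part (ii), we have $b>0$ and $\bar r-a>0$, so $m=o(m_N)$ gives
$\mathcal D_{m,N}=o(\bar\lambda^b)$. Since $m_N\le N\bar\lambda$, it also gives
$\bar\lambda/\lambda_0\to\infty$. Every $k\in I_2$ satisfies
$2^k\ge\lambda_k/\lambda_0>\omega\bar\lambda/\lambda_0$. Thus $\delta_*\to0$ for
each fixed $\omega$. Letting first $N\to\infty$ and then $\omega\to0$ in
\eqref{eq:master}, we find
\[
 E_2\big[\|\hat f-f_\rho\|_{(a)}\big]\le\sqrt{\mathcal R_N}+o(\bar\lambda^b).
\]
Squaring and using \eqref{eq:Rupper} proves (ii). \qed

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}

We follow the known route to Pinsker's bound through the van Trees inequality
\cite{GL,BL}, and check that it is uniform in the spectrum. The inequality
concerns a regular one-parameter model with constant Fisher information
$\mathcal I$, and a compactly supported $C^1$ prior density with Fisher
information $\mathcal I_0$. It states that every estimator has Bayes quadratic
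risk at least $(\mathcal I+\mathcal I_0)^{-1}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
As a function of $\tau^b$, $\Phi$ is convex and continuously differentiable. Its
derivative is negative near $0$ and positive for large arguments. So $\Phi$ has a
minimizer $\tau$. With $\ell_i=(1-(\tau/\mu_i)^b)_+$, stationarity gives
\begin{equation}\label{eq:stationary}
 R^2\tau^b=\frac{\sigma^2}N\sum_i\mu_i^{-2a-b}\ell_i,\qquad\text{and hence}\qquad
 \mathcal R_N=\frac{\sigma^2}N\sum_i\mu_i^{-2a}\ell_i .
\end{equation}
Fix $\omega\in(0,1)$. Suppose first that $\tau<\omega\bar\lambda$. Split the last
sum at $\mu_i=\bar\lambda\omega^{-1/2}$. Use the first identity in
\eqref{eq:stationary} for the smaller eigenvalues and \eqref{eq:count} for the
larger ones. This gives
\begin{equation}\label{eq:smalltau}
 \mathcal R_N-\mathcal M_N\le\mathcal R_N
 \le(R^2\omega^{b/2}+2C_0\sigma^2\omega^{a+s/2})\bar\lambda^{2b}.
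\end{equation}

Now suppose that $\tau\ge\omega\bar\lambda$. For the finitely many $i$ with
$\ell_i>0$, put
\[
 \nu_i=\frac{\sigma^2}N\frac{\ell_i}{1-\ell_i}
 =\frac{\sigma^2}N\ell_i\Big(\frac{\mu_i}\tau\Big)^b,\qquad q_i=\mu_i^{-2r}\nu_i .
\]
Then $\sum_iq_i=R^2$ by \eqref{eq:stationary}, and
$q_i\le\sigma^2\tau^{-2r}/N\le\sigma^2\omega^{-2r}\bar\lambda^s$. Choose a smooth
even density supported in some interval $[-A_\omega,A_\omega]$, with variance $1$
and Fisher information at most $1+\omega$. One is obtained by multiplying the
normal density by the square of a wide smooth cutoff, normalizing and rescaling.
Draw independent $\xi_i$ from this density, let
\[
 f_\rho=\sum_{i:\,\ell_i>0}\sqrt{(1-\omega)\nu_i}\,\xi_i\phi_i,
\]
and take independent normal noise of variance $\sigma^2$. Since
$\|\phi_i\|_\rho=1$, the sample has Fisher information $N/\sigma^2$ for each
coefficient. Apply the van Trees inequality conditionally on the other
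coefficients and on any randomization. Every estimator has Bayes risk at least
\[
 \sum_{i:\,\ell_i>0}\mu_i^{-2a}
 \Big(\frac N{\sigma^2}+\frac{1+\omega}{(1-\omega)\nu_i}\Big)^{-1}
 \ge\frac{1-\omega}{1+\omega}\,\frac{\sigma^2}N\sum_i\mu_i^{-2a}\ell_i
 \ge(1-2\omega)\mathcal R_N .
\]
The set $\mathcal F=\{L_K^rh:\|h\|_\rho\le R\}$ is convex and closed for
$\|\cdot\|_{(a)}$. By projection we may restrict the infimum defining
$\mathcal M_N$ to estimators with values in $\mathcal F$. Their loss is at most
$C(1+A_\omega)^2$ on the support of the prior. Hoeffding's inequality gives
\[
 P(f_\rho\notin\mathcal F)\le P\Big(\sum_iq_i(\xi_i^2-1)>\omega R^2\Big)
 \le\exp\Big(-\frac{2\omega^2R^2}{A_\omega^4\max_iq_i}\Big)
 \le\exp(-c_\omega\bar\lambda^{-s}),
\]
where $c_\omega>0$ depends only on $\omega,r,R,\sigma$. Therefore
\begin{equation}\label{eq:largetau}
 \mathcal R_N-\mathcal M_N
 \le2\omega\mathcal R_N+C(1+A_\omega)^2\exp(-c_\omega\bar\lambda^{-s}).
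\end{equation}
Divide \eqref{eq:smalltau} and \eqref{eq:largetau} by $\bar\lambda^{2b}$ and use
\eqref{eq:Rupper}. The theorem follows on letting $N\to\infty$ and then
$\omega\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the two theorems, the first claim follows once $\mathcal R_N/\bar\lambda^{2b}$
is bounded away from zero for large $N$. If $\tau\ge\bar\lambda$, then
$\Phi(\tau)\ge R^2\bar\lambda^{2b}$. If $\tau<\bar\lambda$, then
\[
 \Phi(\tau)\ge(1-2^{-b})^2\frac{\sigma^2}N\sum_{i:\,\mu_i\ge2\bar\lambda}\mu_i^{-2a}.
\]
This sum contains all $i\le(c/(2\bar\lambda))^s$, and $\mu_i\le(2C_0/i)^{1/s}$ by
\eqref{eq:count}. So it is at least a constant multiple of
$\bar\lambda^{-2a-s}=N\bar\lambda^{2b}$, as required.

The hypothesis of the second claim implies that of the first. Put $q=2a+s$ and
$F(t)=t^{-2a}(1-t^{-b})_+^2$. By \eqref{eq:count} and dominated convergence, as
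$\tau\to0$,
\[
 \tau^s\sum_iF(\mu_i/\tau)=\int_1^\infty F'(t)\,\tau^s\#\{i:\mu_i\ge t\tau\}\,dt
 \longrightarrow c_0s\int_1^\infty F(t)t^{-s-1}dt
 =\frac{2c_0sb^2}{q(q+b)(q+2b)}=:A .
\]
Hence $\bar\lambda^{-2b}\Phi(x\bar\lambda)\to R^2x^{2b}+A\sigma^2x^{-q}$ for each
$x>0$. These functions are convex in $x^b$, and the limit tends to infinity at
both ends of $(0,\infty)$. So the infima converge as well. The limit is minimized
when $x^{2r+s}=qA\sigma^2/(2bR^2)$, and its value there is $(2r+s)R^2x^{2b}/q$.
This gives \eqref{eq:constant}.
\end{proof}

\end{document}
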